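# Network-Independent Synergistic Potential Functions: Construction and Topological Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact connected manifold without boundary. We ask when one finite family of smooth couplings on $X$, each comparable to the squared distance, is centrally synergistic on all connected undirected weighted graphs, with a relative gap independent of the graph. First, we prove that such a family exists if and only if $\pi_1(X)=\pi_2(X)=0$, except that sufficiency is left open for exotic 4-spheres, if any exist. The family is obtained by warping and scaling a single coupling. Second, with one logic variable shared by the network, it synchronizes kinematic agents globally and exponentially, at a rate no smaller than a fixed multiple of the algebraic connectivity. Third, on $\mathbb S^n$ with $n\ge3$, sixteen explicit warpings and four comparisons per update suffice. Finally, on $\mathrm{SO}(3)$ every finite family of this kind fails on long cycles, although a suitable family exists once the ratio of total edge weight to algebraic connectivity is bounded.

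## 1 Introduction

Continuous time-invariant feedback cannot globally stabilize a point of a compact manifold without boundary [1]. Synergistic control avoids this obstruction by using several potential functions. At each unwanted critical point of one function, another function is lower by a definite amount, and a hysteresis switch takes advantage of the difference [2, 3]. The family is *central* when all its members vanish exactly on the target.

For one rigid body, central families are usually built by warping a modified trace function [2, 4]. Extensions to other manifolds and to continuous switching variables appear in [6, 7]. Tong and Cheng [5] treated trace functions whose unwanted critical points form a continuum, using two devices. They warp in several directions, so that some direction succeeds at every point of the continuum. They also introduce a *refined gap*, which compares the active function with only a few others.

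Continua of unwanted critical points are common in networks, where the potential is a sum of couplings over the edges of a graph. The hybrid synchronization laws of [8, 9, 10] are global but assume an acyclic graph. For general graphs, smooth feedback gives almost global synchronization on $\mathbb S^n$, $n\ge2$ [11]. Almost global designs on $\mathrm{SO}(3)$ use auxiliary variables [12] or a coupling tuned to the network [13]. On a manifold that is not simply connected, the standard gradient flows have stable unwanted equilibria on long cycles [14].

We are not aware of a result that decides whether synergy survives as a network grows. The number of modes might have to increase, or the gap might vanish. The difficulty is that the constructions in [2, 4, 5] start by listing the critical points, and no such list is available for an arbitrary graph.

This paper makes three contributions.

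First, we show that the answer is topological. A finite family of smooth couplings, comparable to the squared distance, can have a graph-independent relative gap only if $\pi_1(X)=\pi_2(X)=0$. Conversely, under this condition, and with exotic 4-spheres excepted, such a family can be generated from a single coupling. Every mode but one is compared with just one other mode.

Second, this family yields global exponential synchronization of kinematic agents on every connected undirected graph. The guaranteed rate is proportional to the algebraic connectivity, as for linear consensus. Each agent uses its own absolute state, those of its neighbors, and a common logic variable. That variable is updated from network-wide sums, so the switching is not decentralized.

Third, we give a sixteen-member family on $\mathbb S^n$, $n\ge3$, with explicit gap and rate. It also stabilizes the heat flow of closed curves, which is the continuum limit of a cycle. For all remaining manifolds, including $\mathrm{SO}(3)$, we obtain a family for each bound on the ratio of total weight to algebraic connectivity.

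Several ideas are borrowed. Our two-agent test is a nonlinear relative of the Lyapunov–Metzler inequalities [15]. Averaging over conformal directions of a sphere goes back to Lawson and Simons [16], and was used for harmonic maps in [17] and for consensus in [11]. White [18] showed that the identity of $X$ is homotopic to maps of arbitrarily small energy exactly when $\pi_1(X)=\pi_2(X)=0$. Elworthy and Rosenberg [19] derived the vanishing of homotopy groups from moment stability of stochastic flows. Lemma 3 below is in the spirit of these last two works. Our obstruction uses a discrete version of the Sacks–Uhlenbeck perturbation [20].

Section 2 states the problem, Section 3 contains the results, Section 4 works out examples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Preliminaries and Problem Statement

### 2.1 Notation

Throughout, $X\subset\mathbb R^d$ is a compact connected smooth submanifold without boundary, of dimension $n\ge1$, with the induced metric. The orthogonal projection onto $T_yX$ is $P_y$. By compactness there is $\kappa>0$ such that, for all $y,y'\in X$,
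$$\|P_y-P_{y'}\|\le\kappa|y-y'|,\qquad |(I-P_y)(y-y')|\le\kappa|y-y'|^2. \tag{1}$$
For the unit sphere we may take $\kappa=1$. The nearest-point projection onto $X$, which is smooth near $X$, is denoted by $\Pi$.

An *isotopy* is a smooth family $(\varphi_s)_{s\in[0,1]}$ of diffeomorphisms of $X$ with $\varphi_0=\mathrm{id}$. Its *speed* is $\max_{s,x}|\partial_s\varphi_s(x)|$.

A *graph* has $m\ge2$ vertices and weights $w_{ij}=w_{ji}\ge0$, and is always assumed connected. Its algebraic connectivity $\lambda>0$ is the second smallest eigenvalue of its Laplacian. For $\mathbf y=(y_1,\dots,y_m)$ with Euclidean mean $\bar y$,
$$\sum_{i<j}w_{ij}|y_i-y_j|^2\ge\lambda\sum_i|y_i-\bar y|^2. \tag{2}$$
The consensus set is $\mathcal A=\{\mathbf x\in X^m:x_1=\dots=x_m\}$. Maps and vector fields on $X$ act on $X^m$ componentwise.

We call $X$ *2-connected* if $\pi_1(X)=\pi_2(X)=0$. An *exotic 4-sphere* is a closed smooth 4-manifold that is homotopy equivalent, but not diffeomorphic, to $\mathbb S^4$.

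**Lemma 1** ([22, 23, 24]). *If $X$ is 2-connected and is not an exotic 4-sphere, it has a Morse function with distinct critical values, exactly one local minimum, and no critical point of index 1 or 2.*

For $n\ge6$ this is Smale's theorem [22]. For $n\le5$, the Hurewicz theorem and Poincaré duality show that $X$ is a homotopy sphere with $n\ge3$. It is diffeomorphic to $\mathbb S^n$ by Perelman's theorem if $n=3$ [24], by assumption if $n=4$, and by [23, §9] if $n=5$. A height function then suffices.

### 2.2 Hybrid dynamical systems

We use the framework of [21]. A solution may flow while it lies in a flow set $\mathcal F$, and may jump when it lies in a jump set $\mathcal J$. Either choice is allowed on $\mathcal F\cap\mathcal J$, and our conclusions concern all solutions.

### 2.3 Synergistic potential functions on networks

The basic coupling and its network energy are
$$\Psi(x,x')=\tfrac12|x-x'|^2,\qquad E(\mathbf x)=\sum_{i<j}w_{ij}\Psi(x_i,x_j).$$
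For example, embed $\mathrm{SO}(3)$ by $R\mapsto M^{1/2}R$, where $M\ge0$ has rank at least two. Then $\Psi(R,R')=\operatorname{tr}(M(I-RR'^\top))$ is the modified trace function of [5].

For a vector field $W$ on $X$, write $D_W\Psi(y,y')=\langle y-y',W(y)-W(y')\rangle$. Then
$$\langle\nabla E(\mathbf y),W(\mathbf y)\rangle=\sum_{i<j}w_{ij}D_W\Psi(y_i,y_j). \tag{3}$$

**Definition 1.** A *family* consists of a finite set $\mathcal Q$, nonempty comparison sets $\mathcal Q_q\subseteq\mathcal Q$, and smooth symmetric functions $\Psi_q:X\times X\to\mathbb R$ satisfying $B^{-1}\Psi\le\Psi_q\le B\Psi$ for some $B\ge1$. It is *warped* if
$$\Psi_q(x,x')=c_q\Psi(T_qx,T_qx')$$
for constants $c_q>0$ and diffeomorphisms $T_q$ isotopic to the identity.

On each graph, a family defines potential functions and a refined gap in the sense of [5]:
$$V(\mathbf x,q)=\sum_{i<j}w_{ij}\Psi_q(x_i,x_j),\qquad \pi_V(\mathbf x,q)=V(\mathbf x,q)-\min_{p\in\mathcal Q_q}V(\mathbf x,p).$$
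Every $V(\cdot,q)$ vanishes exactly on $\mathcal A$, so the family is central. A pair $(\mathbf x,q)$ is an *unwanted critical point* if $\nabla V(\mathbf x,q)=0$ and $\mathbf x\notin\mathcal A$.

**Definition 2.** A family is *scalable* if there is $\delta>0$ such that $\pi_V\ge\delta V$ at every unwanted critical point on every graph. It is *exponentially scalable* if there are $\delta\in(0,1)$ and $\eta,\rho>0$ such that, on every graph and at every $(\mathbf x,q)$,
$$\pi_V\le\delta V+\eta\lambda\quad\Longrightarrow\quad|\nabla V|^2\ge\rho\lambda V. \tag{4}$$

**Remark 1.** Multiplying all weights by a constant multiplies $V$, $\pi_V$ and $\lambda$ by that constant. This is why the gap is measured relative to $V$. Condition (4) gives $\pi_V>\delta V+\eta\lambda$ at unwanted critical points. It therefore implies scalability, and on each fixed graph it gives the usual synergy condition with gap exceeding $\eta\lambda$.

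### 2.4 Problem statement

The family must be chosen before the graph and the number of agents are known. We seek the manifolds that admit a scalable family, and ask whether warping the single coupling $\Psi$ can achieve (4) on them.

## 3 Main Result

### 3.1 Construction of scalable families

The first lemma replaces the search for critical points by an inequality involving only two agents.

**Lemma 2.** *Consider a warped family, constants $\gamma\in(0,1)$ and $K>0$, and probability vectors $(\alpha_{qp})_{p\in\mathcal Q_q}$. Suppose that for every $q\in\mathcal Q$ and $z\in X$ there is a smooth vector field $W=W_{q,z}$ with $|W(y)|\le K|y-z|$ for all $y\in X$, such that*
$$\sum_{p\in\mathcal Q_q}\alpha_{qp}\Psi_p(x,x')\le(1-\gamma)\Psi_q(x,x')+c_qD_W\Psi(T_qx,T_qx') \tag{5}$$
*for all $x,x'\in X$. Then (4) holds on every graph with*
$$\delta=\frac\gamma4,\qquad\eta=\frac{\gamma c_*}{512\kappa^2},\qquad\rho=c_*\sigma_*^2\min\Big\{\frac18,\frac{\gamma^2}{32K^2}\Big\}. \tag{6}$$
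*Here $c_*=\min_qc_q$, and $\sigma_*$ is the least singular value of $DT_q(x)$ over all $q$ and $x$.*

**Remark 2.** When (5) is summed over the edges, its last term becomes a directional derivative of $V(\cdot,q)$. Hence $\pi_V\ge\gamma V$ at every critical point, wherever that point lies. The freedom to make $W$ vanish at any chosen $z$ produces the factor $\lambda$ in the rate.

The next lemma supplies warpings that bring every pair of points closer on average.

**Lemma 3.** *Suppose $X$ has a Morse function as in Lemma 1. There is $\Lambda>0$ such that, for every $\varepsilon>0$, there are finitely many isotopies $\varphi_{k,s}$ of speed at most $\Lambda$, and probabilities $\alpha_k$, with*
$$\sum_k\alpha_k\Psi(\varphi_{k,1}x,\varphi_{k,1}x')\le\varepsilon\Psi(x,x')\qquad\text{for all }x,x'\in X.$$

Since $\Lambda$ does not depend on $\varepsilon$, we may set
$$\beta=2\kappa\Lambda+2,\qquad\varepsilon=\tfrac12e^{-\beta}.$$
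For an integer $L\ge1$, introduce modes $(k,l)$ with $0\le l\le L$, and identify all the modes $(k,0)$ with a single mode $0$. Define
$$\begin{aligned}
T_{(k,l)}&=\varphi_{k,l/L},& c_{(k,l)}&=e^{\beta l/L},\\
\mathcal Q_{(k,l)}&=\{(k,l-1)\}\quad(l\ge1),&\mathcal Q_0&=\{(k,L):\text{all }k\}.
\end{aligned}\tag{7}$$
From mode $0$, the switch selects a warping that compresses the current configuration. The other modes remove this warping in small steps.

The following lemma shows that the topological assumption is needed for every family, warped or not.

**Lemma 4.** *Consider any family on $X$.*

1. *If $\pi_1(X)\ne0$, every sufficiently long cycle with unit weights has an unwanted critical point $(\mathbf x,q)$ with $V(\mathbf x,p)\ge V(\mathbf x,q)$ for all $p\in\mathcal Q$.*
2. *If $\pi_2(X)\ne0$, then for every $\delta>0$ some weighted graph has an unwanted critical point $(\mathbf x,q)$ with $V(\mathbf x,p)>(1-\delta)V(\mathbf x,q)$ for all $p\in\mathcal Q$.*

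**Theorem 1.** *Suppose $X$ is not an exotic 4-sphere. The following statements are equivalent.*

1. *$X$ is 2-connected.*
2. *$X$ admits a scalable family.*
3. *$X$ admits an exponentially scalable warped family in which all comparison sets but one are singletons.*

*When they hold, (7) is such a family for all sufficiently large $L$. The implication from 2 to 1 holds for every $X$.*

**Remark 3.** The criterion does not depend on the embedding. It applies even when $E$ has unwanted local minima, which can happen on simply connected manifolds [14]. Item 1 of Lemma 4 extends the cycle obstruction of [14] from one coupling to any finite family. It does not cover controllers with separate memory at each agent or edge, such as those of [8, 9, 10].

The proof of Theorem 1 gives no practical bound on the number of modes. On spheres, a small family is available in closed form. For $a\in\mathbb R^{n+1}$ with $0<|a|<1$, put $\hat a=a/|a|$ and consider the Möbius transformation
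$$T_ax=\frac{(|a|+\langle\hat a,x\rangle)\hat a+\sqrt{1-|a|^2}\,(x-\langle\hat a,x\rangle\hat a)}{1+\langle a,x\rangle}. \tag{8}$$

**Theorem 2.** *Let $X=\mathbb S^n$ with $n\ge3$, and let $0<r\le1/30$. For $q\in\mathcal Q=\{-1,1\}^4$, set $a_q=r(q_1,q_2,q_3,q_4,0,\dots,0)$ and*
$$\Psi_q(x,x')=\Psi(T_{a_q}x,T_{a_q}x')=\frac{(1-4r^2)(1-\langle x,x'\rangle)}{(1+\langle a_q,x\rangle)(1+\langle a_q,x'\rangle)}. \tag{9}$$
*Let $\mathcal Q_q$ consist of the four indices that differ from $q$ in one sign. Then, on every graph, $\pi_V\ge\frac12r^2V$ at all critical points, and (4) holds with*
$$\delta=\frac{r^2}{8},\qquad\eta=\frac{r^2}{1024},\qquad\rho=\frac{r^2}{600}.$$

**Remark 4.** The constants depend on neither $n$ nor the graph, and have not been optimized. The warpings are arbitrarily close to the identity when $r$ is small.

On other manifolds, the obstruction disappears when the class of graphs is restricted.

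**Proposition 1.** *For every $X$ and every $\omega>0$, there are a warped family and constants $\delta,\eta,\rho$ such that (4) holds on all graphs with $\sum_{i<j}w_{ij}\le\omega\lambda$.*

In particular, one family on $\mathrm{SO}(3)$ serves all unit-weight graphs up to a prescribed number of agents. By Lemma 4, the family must depend on that number.

### 3.2 Application to synchronization

Consider kinematic agents $\dot x_i=u_i\in T_{x_i}X$. Given a family satisfying (4) on the graph, choose $\theta\in(0,\eta\lambda]$. Only a lower bound on $\lambda$ is needed for this choice. The closed loop is
$$\begin{cases}
\dot x_i=-\sum_jw_{ij}\nabla_{x_i}\Psi_q(x_i,x_j),\quad\dot q=0,&(\mathbf x,q)\in\mathcal F,\\[2pt]
\mathbf x^+=\mathbf x,\quad q^+\in\operatorname{argmin}_{p\in\mathcal Q_q}V(\mathbf x,p),&(\mathbf x,q)\in\mathcal J,
\end{cases}\tag{10}$$
where $\mathcal F=\{\pi_V\le\delta V+\theta\}$ and $\mathcal J=\{\pi_V\ge\delta V+\theta\}$.

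**Proposition 2.** *Suppose (4) holds on the graph and $0<\theta\le\eta\lambda$. Every maximal solution of (10) is defined for all $t\ge0$. If $V_0$ is its initial potential, then:*

1. *$V\le e^{-\rho\lambda t}V_0$, and hence $E(\mathbf x(t))\le B^2e^{-\rho\lambda t}E(\mathbf x(0))$.*
2. *There are at most $1+\delta^{-1}\log\max\{1,V_0/\theta\}$ jumps.*
3. *The path $\mathbf x(\cdot)$ has length at most $2\sqrt{V_0/(\rho\lambda)}$ and converges to a point of $\mathcal A$.*

**Remark 5.** System (10) satisfies the hybrid basic conditions, so on each fixed graph the stability of $\mathcal A\times\mathcal Q$ is robust to small perturbations in the sense of [21, Ch. 7]. If a tangent disturbance $\mathbf d$ is added to $\dot{\mathbf x}$, then (4) gives $\dot V\le-\frac12\rho\lambda V+\frac12|\mathbf d|^2$ during flows, and jumps still decrease $V$.

**Remark 6.** A family satisfying Lemma 2 also handles a stationary leader. Fix $x_1$, and replace $\lambda$ by the least eigenvalue of the Laplacian with its first row and column deleted. Appendix A then applies with $z=T_qx_1$. Its test fields vanish at the leader, so (4) holds for the gradient with respect to the followers alone.

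The same families apply to a continuum of agents. For a smooth loop $u:\mathbb R/2\pi\mathbb Z\to X$, put
$$\mathcal E(u)=\tfrac12\int|u'|^2,\qquad V(u,q)=c_q\mathcal E(T_q\circ u).$$
In mode $q$, let $y=T_q\circ u$ follow the harmonic map heat flow
$$\partial_ty=P_yy'', \tag{11}$$
and switch as in (10). Equation (11) has a unique smooth solution for all $t\ge0$ from every smooth initial loop [25].

**Proposition 3.** *Consider a family satisfying the hypotheses of Lemma 2, and let $\delta=\gamma/4$. There are $\theta_0,\rho_0>0$ such that, for $0<\theta\le\theta_0$, every maximal solution from a smooth loop is defined for all $t\ge0$, has finitely many jumps, satisfies $V\le e^{-\rho_0t}V_0$, and converges uniformly to a constant loop.*

**Remark 7.** In the variable $u$, equation (11) is the ordinary heat flow plus a pointwise feedback quadratic in $u'$. For the family (9), this feedback has size $O(r)|u'|^2$. Topological obstructions to uniform stabilization of sphere-valued loops by continuous feedback are proved in [26, 27]. Our feedback acts on the whole loop, whereas the positive results of those papers use localized controls.

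## 4 Examples

### 4.1 Twisted states on the unit quaternions

Take the family (9) on $\mathbb S^3$ and a unit-weight cycle with $m\ge3$ agents. Place $y_1,\dots,y_m$ at angular spacing $2\pi/m$ on a great circle, and let $x_i=T_{a_q}^{-1}y_i$. These configurations form a continuum of unwanted critical points in mode $q$.

Let $\chi_k$ be the squared length of the projection of the $k$th coordinate vector onto the plane of the circle. Let $p_k$ be $q$ with its $k$th sign reversed. Expanding (9) on an edge with warped endpoints $y,y'$ gives
$$\frac{\Psi_{p_k}}{\Psi_q}=1+2rq_k(y_k+y'_k)+4r^2(y_k^2+y_ky'_k+y_k'^2-1)+O(r^3),$$
where subscripts now denote coordinates. Averaging over the cycle,
$$\frac{V(\mathbf x,p_k)}{V(\mathbf x,q)}=1-4r^2+2r^2\chi_k\Big(2+\cos\frac{2\pi}m\Big)+O(r^3).$$
A single comparison can fail, for instance when $\chi_k=1$, $m\ge5$ and $r$ is small. However, $\sum_k\chi_k=2$, so some $\chi_k$ is at most $1/2$. The relative gap is therefore at least $r^2(2-\cos(2\pi/m))+O(r^3)$.

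Equality holds for the plane spanned by $(1,1,0,0)$ and $(0,0,1,1)$. Thus, to leading order in $r$, the gap $r^2/2$ in Theorem 2 is within a factor of two of the best possible for this family.

### 4.2 Common state spaces

| State space | Topology | Conclusion |
|---|---|---|
| $\mathbb S^n$, $n\ge3$ | 2-connected | Sixteen modes suffice |
| Compact simply connected Lie groups | 2-connected | An exponentially scalable family exists |
| Orthonormal $k$-frames in $\mathbb R^N$, $N-k\ge3$ | 2-connected | An exponentially scalable family exists |
| $\mathbb S^2$, $\mathbb{CP}^N$ | $\pi_2\ne0$ | No graph-independent relative gap |
| $\mathbb S^1$, $\mathrm{SO}(3)$, $\mathrm U(N)$ | $\pi_1\ne0$ | No positive gap on long cycles |

On $\mathbb S^2$, smooth feedback synchronizes almost globally on every graph [11], yet no scalable family exists. Almost global synchronization therefore does not imply scalable synergy.

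## 5 Conclusion

Apart from possible exotic 4-spheres, the first two homotopy groups decide whether a finite family of couplings can be synergistic uniformly over all networks. When it can, warping and scaling one coupling gives global exponential synchronization at a rate proportional to the algebraic connectivity. Open questions include the least number of modes, decentralized evaluation of the switching condition, and graph-independent rates for agents with inertia.

## Appendix A. Proof of Lemma 2

Fix $(\mathbf x,q)$ with $\pi_V\le\delta V+\eta\lambda$. Put $\mathbf y=T_q\mathbf x$ and $E=E(\mathbf y)$, so that $V=c_qE$. We may assume $E>0$.

Let $z\in X$ be a point nearest to $\bar y$. Then $|\bar y-z|\le|\bar y-y_i|$ for every $i$, and (2) gives
$$\sum_i|y_i-z|^2\le4\sum_i|y_i-\bar y|^2\le8E/\lambda. \tag{A.1}$$
Set $\varepsilon_0=1/(128\kappa^2)$, so that $\eta=\gamma c_*\varepsilon_0/4$.

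**Case 1: $E\le\varepsilon_0\lambda$.** By (A.1), every $y_i$ lies within $1/(4\kappa)$ of $z$. The field $Z(y)=P_y(y-z)$ satisfies
$$Z(y)-Z(y')=P_y(y-y')+(P_y-P_{y'})(y'-z).$$
For $y,y'$ within $1/(4\kappa)$ of $z$, (1) therefore gives
$$D_Z\Psi(y,y')\ge|y-y'|^2\big(1-\kappa^2|y-y'|^2-\kappa|y'-z|\big)\ge\Psi(y,y'). \tag{A.2}$$
By (3), $\langle\nabla E,Z(\mathbf y)\rangle\ge E$. By (A.1), $|Z(\mathbf y)|^2\le8E/\lambda$. The Cauchy–Schwarz inequality yields $|\nabla E|^2\ge\lambda E/8$.

**Case 2: $E>\varepsilon_0\lambda$.** Here $\eta\lambda\le\gamma V/4$, so $\pi_V\le\gamma V/2$. Summing (5) over the edges with $W=W_{q,z}$ gives
$$\min_{p\in\mathcal Q_q}V(\mathbf x,p)\le(1-\gamma)V+c_q\langle\nabla E,W(\mathbf y)\rangle. \tag{A.3}$$
The left side is at least $(1-\gamma/2)V$. Hence $\langle\nabla E,W(\mathbf y)\rangle\ge\gamma E/2$. Since $|W(\mathbf y)|^2\le8K^2E/\lambda$, we obtain
$$|\nabla E|^2\ge\frac{\gamma^2}{32K^2}\lambda E.$$

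In both cases, $\nabla_{x_i}V=c_qDT_q(x_i)^\top\nabla_{y_i}E$. Thus $|\nabla V|^2\ge c_q^2\sigma_*^2|\nabla E|^2\ge\rho\lambda V$. ∎

## Appendix B. Proof of Lemma 3

Let $\mathcal D(\Lambda)$ be the set of endpoints of isotopies of speed at most $\Lambda$. If $\varphi,\psi\in\mathcal D(\Lambda)$, then $\varphi\circ\psi\in\mathcal D(3\Lambda)$. To see this, run $\psi_s$ and then $\varphi_s\circ\psi$, using time changes of slope at most 3 that are constant near the junction.

A *random warping* is a random diffeomorphism $\Phi$ taking finitely many values. Put $m_\Phi(x)=\mathbb E\|D\Phi(x)\|^2$, with the operator norm. For independent $\Phi$ and $S$,
$$m_{\Phi\circ S}(x)\le\mathbb E\big[m_\Phi(Sx)\|DS(x)\|^2\big]. \tag{B.1}$$
Call a compact set $A\subseteq X$ *shrinkable* if there is $\Lambda$ such that, for every $\varepsilon>0$, some random warping with values in $\mathcal D(\Lambda)$ has $m_\Phi\le\varepsilon$ on $A$. We show that $X$ is shrinkable.

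**Step 1: integral bounds suffice.** Let $A'$ be a compact neighborhood of $A$. Suppose that, for a fixed $\Lambda$, random warpings with values in $\mathcal D(\Lambda)$ make $\int_{A'}m_\Phi$ arbitrarily small. We claim that $A$ is shrinkable.

For $b\in\mathbb R^d$ with $|b|\le b_0$, let $S_b(x)=\Pi(x+b)$. If $b_0$ is small, these maps are diffeomorphisms with $\|DS_b\|\le2$ and $S_b(A)\subseteq A'$. The isotopies $s\mapsto S_{sb}$ have uniformly bounded speed.

Take $b$ uniformly distributed in the ball of radius $b_0$. Fubini's theorem in a tubular neighborhood of $X$ gives a constant $C$ such that
$$\mathbb E\,h(S_bx)\le C\int_{A'}h\qquad(x\in A) \tag{B.2}$$
for all continuous $h\ge0$. For a given $h$, the function $(b,x)\mapsto h(S_bx)$ is uniformly continuous. We can therefore replace the law of $b$ by a finitely supported law, at the cost of an arbitrarily small additive error in (B.2), uniformly in $x$. Taking $h=m_\Phi$ and using (B.1) proves the claim.

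**Step 2: radial warpings.** Choose a smooth nonincreasing function $\zeta:[0,\infty)\to[0,1]$ equal to 1 on $[0,2]$ and to 0 on $[5/2,\infty)$. Let $g_t$ be the flow of $\dot r=r\zeta(r)$. Then
$$\partial_t\log g_t'=\zeta(g_t)+g_t\zeta'(g_t)\le\partial_t\log g_t.$$
Consequently, for $t\ge0$ and $0<r\le3$,
$$r\le g_t(r)\le3,\qquad g_t(r)\ge\min\{e^tr,2\},\qquad0<g_t'(r)\le g_t(r)/r. \tag{B.3}$$

Consider a chart $(u,v)\in\mathbb R^\nu\times\mathbb R^{n-\nu}$ containing the box $\{|u|\le3,\ |v|\le4\}$. Choose a smooth cutoff $\chi(v)\in[0,1]$ equal to 1 for $|v|\le3$ and to 0 for $|v|\ge7/2$. If $\nu=n$, omit $v$ and put $\chi=1$. Define
$$R_t(u,v)=\Big((1-\chi(v))u+\chi(v)g_t(|u|)\frac u{|u|},\ v\Big),$$
and extend it by the identity outside the box.

This map preserves $v$ and each ray in $u$. It is linear in $u$ near $u=0$ and has positive radial derivative, so it is a diffeomorphism. Replacing $\chi$ by $s\chi$ gives an isotopy whose speed is bounded independently of $t\in\mathbb R$.

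**Step 3: induction over sublevel sets.** Let $f$ be the Morse function. Near its minimum, use a Morse chart in which $f=\min f+\alpha|u|^2$, with $\nu=n$ and $\alpha>0$ small. On $\{|u|\le1\}$ we have $R_{-t}(u)=e^{-t}u$ for $t\ge0$. Hence $\{f\le\min f+\alpha\}$ is shrinkable.

Between consecutive critical values, a fixed time map of the negative gradient flow carries any sublevel set into any lower one. By (B.1), shrinkability persists across such an interval. It remains to cross a critical value $f_0$, whose critical point has index $\nu\ge3$.

For small $\alpha>0$, there is a Morse chart containing the box in which
$$f=f_0+\alpha(|v|^2-|u|^2).$$
Put $f_-=f_0-\alpha$. Choose $f_0<f_1<f_2$ so that $f_0$ is the only critical value in $[f_-,f_2]$. By induction, $\{f\le f_-\}$ is shrinkable. Set
$$N=\{f\le f_-\}\cup\{|u|\le2,\ |v|\le1\}.$$

Use the negative gradient flow of $f$ for a metric that is Euclidean on the box. The forward images of $\{f\le f_2\}$ form a decreasing family of compact sets. A point of their intersection has its whole backward orbit in $\{f\le f_2\}$. If $f\ge f_-$ at that point, the backward orbit converges to the critical point, so the point lies in the disc $\{v=0,\ |u|\le1\}$. The intersection is therefore contained in the interior of $N$. It follows that a fixed time map $\psi$ of the flow sends $\{f\le f_2\}$ into $N$.

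At points of $N$ inside the box we have $|v|<3$, so $\chi=1$ nearby. By (B.3), for all $t\ge0$,
$$\|DR_t\|^2\le H\quad\text{on }N,$$
where $H=C/|u|^2$ on the box, $H=1$ elsewhere, and $C$ depends only on the chart. **Since $\nu\ge3$, the function $H$ is integrable.**

Also by (B.3), $R_t$ does not increase $f$, and it sends $\{2e^{-t}\le|u|\le2,\ |v|\le1\}$ into $\{f\le f_-\}$. Thus $R_t(N\setminus N_t)\subseteq\{f\le f_-\}$, where $N_t=\{|u|<2e^{-t},\ |v|\le1\}$.

Choose $\Phi$ with $m_\Phi\le\varepsilon$ on $\{f\le f_-\}$. Then
$$\int_Nm_{\Phi\circ R_t}\le\varepsilon\int_NH+\big(\max_Xm_\Phi\big)\int_{N_t}H.$$
For this fixed $\Phi$, the last term tends to zero as $t\to\infty$. Since $\psi$ is fixed, the integral of $m_{\Phi\circ R_t\circ\psi}$ over $\{f\le f_2\}$ can be made arbitrarily small. The speed bounds of all three factors are independent of $\varepsilon$ and $t$. Step 1 shows that $\{f\le f_1\}$ is shrinkable. After finitely many crossings, $X$ is shrinkable.

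**Step 4: pairs of points.** Join $x$ to $x'$ by a minimizing geodesic of length $\ell\le C_X|x-x'|$, where $C_X$ depends only on $X$. If $m_\Phi\le\varepsilon$ on $X$, the Cauchy–Schwarz inequality along this geodesic gives
$$\mathbb E|\Phi x-\Phi x'|^2\le\varepsilon\ell^2\le\varepsilon C_X^2|x-x'|^2.$$
Listing the values of $\Phi$ and rescaling $\varepsilon$ completes the proof. ∎

## Appendix C. Proof of Lemma 4

Let $\nu\in\{1,2\}$ satisfy $\pi_\nu(X)\ne0$.

- If $\nu=1$, let $\Sigma$ be a circle of length one divided into $M$ equal arcs, and set $\mu=1$.
- If $\nu=2$, let $\Sigma$ be the surface of the unit cube with each face divided into $M^2$ squares, and fix $\mu>1$.

The agents are the vertices of this grid, which has at most $12M^\nu$ edges.

Choose $\iota>0$ so that $\Pi$ is defined and continuous on the closed $2\iota$-neighborhood of $X$. Let $\mathcal Z$ be the compact set of configurations with $|x_i-x_j|\le\iota$ on every grid edge. For $\mathbf x\in\mathcal Z$, interpolate linearly or bilinearly on each cell and apply $\Pi$. This gives a map $F_{\mathbf x}:\Sigma\to X$ depending continuously on $\mathbf x$. Its homotopy class is locally constant. Therefore
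$$\mathcal Z_*=\{\mathbf x\in\mathcal Z:F_{\mathbf x}\text{ is not null-homotopic}\}$$
is compact and relatively open in $\mathcal Z$.

Fix a Lipschitz map $F:\Sigma\to X$ that is not null-homotopic. Its samples at the vertices have edge lengths $O(1/M)$, and their interpolants converge uniformly to $F$. For large $M$, these samples belong to $\mathcal Z_*$.

Let $(\mathbf x,q)$ minimize
$$G(\mathbf x,q)=\sum_{\text{grid edges }ij}\Psi_q(x_i,x_j)^\mu$$
over $\mathcal Z_*\times\mathcal Q$. Comparison with the samples shows that the minimum is $O(M^{\nu-2\mu})$, which tends to zero. For large $M$, every edge of $\mathbf x$ is thus strictly shorter than $\iota$. Hence $\mathbf x$ is an unconstrained local minimizer of the $C^1$ function $G(\cdot,q)$. Moreover, $\mathbf x\notin\mathcal A$ because $F_{\mathbf x}$ is not constant.

Give a grid edge the weight $w_{ij}=\Psi_q(x_i,x_j)^{\mu-1}$ if $x_i\ne x_j$, and the weight 1 otherwise. The resulting graph is connected, and has unit weights when $\mu=1$. On an edge with $x_i=x_j$, all couplings and their differentials vanish. Consequently,
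$$V(\mathbf x,q)=G(\mathbf x,q)>0,\qquad\mu\nabla V(\mathbf x,q)=\nabla G(\mathbf x,q)=0.$$
Since $\Psi_q\ge B^{-2}\Psi_p$, minimality gives, for every $p\in\mathcal Q$,
$$V(\mathbf x,p)\ge B^{2-2\mu}G(\mathbf x,p)\ge B^{2-2\mu}V(\mathbf x,q).$$
For $\mu=1$ this is item 1. For item 2, choose $\mu>1$ with $B^{2-2\mu}>1-\delta$. ∎

## Appendix D. Proof of Theorem 1

Statement 3 implies statement 2 by Remark 1, and statement 2 implies statement 1 by Lemma 4. Assume statement 1. By Lemmas 1 and 3, the family (7) is well defined. We verify the hypotheses of Lemma 2.

For mode $0$,
$$\sum_k\alpha_k\Psi_{(k,L)}\le e^\beta\varepsilon\Psi=\tfrac12\Psi_0.$$
Thus (5) holds with $W=0$ for every $\gamma\le1/2$.

Now let $q=(k,l)$ with $l\ge1$. Put $h=1/L$, $s=lh$, and $g(t)=\Psi(\varphi_{k,t}x,\varphi_{k,t}x')$. Write $y=T_qx$ and $y'=T_qx'$. The field $U=(\partial_s\varphi_{k,s})\circ\varphi_{k,s}^{-1}$ satisfies $|U|\le\Lambda$ and $g'(s)=D_U\Psi(y,y')$.

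The maps $\varphi_{k,t}$, their inverses, and their first two time derivatives are uniformly Lipschitz. Hence $|g''(t)|\le2Cg(s)$ for all $t,s\in[0,1]$, with $C$ independent of $k$, $x$, $x'$ and $L$. Taylor's formula gives
$$g(s-h)\le(1+Ch^2)g(s)-hD_U\Psi(y,y'). \tag{D.1}$$

For $z\in X$, define $U^z(y)=P_yU(z)$. By (1), $|D_{U^z}\Psi(y,y')|\le2\kappa\Lambda g(s)$. Put
$$W=he^{-\beta h}(U^z-U).$$
This field vanishes at $z$ and is Lipschitz uniformly in $z$ and $q$. Multiplying (D.1) by $c_qe^{-\beta h}$ yields
$$\Psi_{(k,l-1)}\le e^{-\beta h}(1+2\kappa\Lambda h+Ch^2)\Psi_q+c_qD_W\Psi(y,y').$$
If $L\ge C$, the coefficient of $\Psi_q$ is at most $e^{(-\beta+2\kappa\Lambda+1)h}=e^{-h}$. Lemma 2 applies with $\gamma=\min\{1/2,\,1-e^{-h}\}$. ∎

## Appendix E. Proof of Theorem 2

Direct calculation from (8) shows that $T_a$ maps the sphere to itself, that $T_a^{-1}=T_{-a}$, and that
$$1-\langle T_ax,T_ax'\rangle=\frac{(1-|a|^2)(1-\langle x,x'\rangle)}{(1+\langle a,x\rangle)(1+\langle a,x'\rangle)}. \tag{E.1}$$
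This proves (9). The maps $T_{sa}$, with $T_0=\mathrm{id}$, form an isotopy.

Fix $q$, write $a=a_q$, and let $p_1,\dots,p_4$ be the elements of $\mathcal Q_q$. In this proof, subscripts on $a$ and $x$ denote coordinates. Set
$$\ell=1+\langle a,x\rangle,\qquad t_k=2a_kx_k,\qquad\ell_k=\ell-t_k.$$
Then $\ell,\ell_k\ge1-2r$, $\sum_kt_k=2\langle a,x\rangle$ and $\sum_kt_k^2\le4r^2$. The identity
$$\frac{\ell^2}{\ell_k^2}=1+\frac{2t_k}\ell+\frac{2t_k^2}{\ell\ell_k}+\frac{t_k^2}{\ell_k^2}$$
therefore gives
$$\frac14\sum_k\frac{\ell^2}{\ell_k^2}\le1+\frac{\langle a,x\rangle}\ell+\frac{3r^2}{(1-2r)^2}.$$
By (8),
$$\frac{\langle a,x\rangle}\ell=\frac{\langle a,T_ax\rangle-4r^2}{1-4r^2}.$$
For $r\le1/30$ we have $3/(1-2r)^2\le7/2$. Hence
$$\frac14\sum_k\frac{\ell^2}{\ell_k^2}\le1-\frac{r^2}2+\frac{\langle a,T_ax\rangle}{1-4r^2}. \tag{E.2}$$

By (9), $\Psi_{p_k}$ equals $\Psi_q$ times the product of the values of $\ell/\ell_k$ at $x$ and $x'$. Bound this product by the mean of the two squares and apply (E.2). With $y=T_ax$, $y'=T_ax'$ and $b=-a/(2(1-4r^2))$, we obtain
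$$\frac14\sum_k\Psi_{p_k}(x,x')\le\Big(1-\frac{r^2}2-\langle b,y+y'\rangle\Big)\Psi_q(x,x'). \tag{E.3}$$

The field $W^0(y)=b-\langle b,y\rangle y$ satisfies $D_{W^0}\Psi(y,y')=-\langle b,y+y'\rangle\Psi(y,y')$. Subtracting the rotation field $(bz^\top-zb^\top)y$ leaves this derivative unchanged and gives
$$W_{q,z}(y)=(1-\langle z,y\rangle)b-\langle b,y\rangle(y-z).$$
Its norm is at most $2|b|\,|y-z|$. Thus (E.3) is (5), with $\gamma=r^2/2$ and $K=2r/(1-4r^2)$.

Here $c_*=\kappa=1$, and (E.1) gives $\sigma_*^2=(1-2r)/(1+2r)\ge7/8$. Formula (6) yields the stated $\delta$ and $\eta$, and a rate constant of at least
$$\frac78\cdot\frac{r^2(1-4r^2)^2}{512}\ge\frac{r^2}{600}.$$
The gap at critical points follows from Remark 2. ∎

## Appendix F. Proof of Proposition 1

Every $X$ has a Morse function with a single local minimum $o$ [23, §8]. Its negative gradient flow $\psi_t$ converges to $o$ almost everywhere, so $\int_X|\psi_tx-o|^2\,dx\to0$.

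Apply the finitely supported version of (B.2) with $A=A'=X$ and $h(x)=|\psi_tx-o|^2$. For any $\varepsilon>0$, this gives a random warping $\Phi=\psi_t\circ S_b$ with $\mathbb E\,\Psi(\Phi x,\Phi x')\le\varepsilon$ for all $x,x'$.

Take $\varepsilon=\varepsilon_0/(2e^2\omega)$, with $\varepsilon_0$ as in Appendix A. Form (7) from isotopies ending at the values of $\Phi$, with $\beta=2$ and $L$ large. Set $h=1/L$ and $\gamma=\min\{1/2,\,1-e^{-h}\}$.

Case 1 of Appendix A is unchanged. In Case 2, where $E>\varepsilon_0\lambda$, it suffices to establish (A.3) with a field satisfying $|W(\mathbf y)|^2\le C'E/\lambda$ for a graph-independent constant $C'$.

In mode $0$, take $W=0$. This works because
$$\sum_k\alpha_kV(\mathbf x,(k,L))\le e^2\varepsilon\omega\lambda\le E/2.$$
In the other modes, (D.1) gives (A.3) with $W=-he^{-2h}U$. These finitely many fields are bounded by some constant $K'$. The trace of the Laplacian gives $(m-1)\lambda\le2\sum_{i<j}w_{ij}$, so $m\le2\omega+1$. Hence
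$$|W(\mathbf y)|^2\le K'^2m\le\frac{K'^2(2\omega+1)}{\varepsilon_0}\cdot\frac E\lambda.$$
∎

## Appendix G. Proofs of Propositions 2 and 3

**Proposition 2.** During flows, (4) gives $\dot V=-|\nabla V|^2\le-\rho\lambda V$. At a jump, $V^+=V-\pi_V\le(1-\delta)V$. Together with $B^{-1}E\le V\le BE$, this proves item 1.

A jump requires $V\ge\pi_V\ge\theta$. If the $J$th jump occurs, then $(1-\delta)^{J-1}V_0\ge\theta$. This proves item 2.

The state space is compact, and the complement of $\mathcal J$ is an open subset of $\mathcal F$. A solution can therefore always be continued by flowing or jumping. Since there are finitely many jumps, maximal solutions are defined for all $t\ge0$.

While $V>0$, flows satisfy
$$|\dot{\mathbf x}|=|\nabla V|\le-\frac{\dot V}{\sqrt{\rho\lambda V}}.$$
Jumps leave $\mathbf x$ fixed and decrease $V$. Integration gives the length bound in item 3, and item 1 places the limit in $\mathcal A$. ∎

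**Proposition 3.** Put $y=T_q\circ u$, $\mathcal E=\mathcal E(y)$, $\tau=P_yy''$ and $z=y(0)$. The Cauchy–Schwarz inequality gives
$$\max|y-z|^2\le2\pi\mathcal E,\qquad\|y-z\|_{L^2}^2\le4\pi^2\mathcal E.$$
Apply (5) to the pair $u(s),u(s+h)$, divide by $h^2$, let $h\to0$, and integrate. Integration by parts gives
$$\min_{p\in\mathcal Q_q}V(u,p)\le(1-\gamma)V(u,q)-c_q\int\langle\tau,W_{q,z}(y)\rangle. \tag{G.1}$$

Set $\varepsilon_1=1/(32\pi\kappa^2)$ and $\theta_0=\gamma c_*\varepsilon_1/4$.

If $\mathcal E\le\varepsilon_1$, the loop lies within $1/(4\kappa)$ of $z$. The same limiting argument applied to (A.2) gives $-\int\langle\tau,Z(y)\rangle\ge\mathcal E$. Hence $\|\tau\|_{L^2}^2\ge\mathcal E/(4\pi^2)$.

If $\mathcal E>\varepsilon_1$, then $\pi_V\le\gamma V/2$ on the flow set. By (G.1), $\|\tau\|_{L^2}^2\ge\gamma^2\mathcal E/(16\pi^2K^2)$.

Since $\dot V=-c_q\|\tau\|_{L^2}^2$, we obtain $\dot V\le-\rho_0V$ during flows, with $\rho_0=\min\{1,\gamma^2/(4K^2)\}/(4\pi^2)$. As in Proposition 2, there are finitely many jumps and the path has finite length, now in $L^2$. Global existence for (11) gives existence for all $t\ge0$. The loop converges in $L^2$ and its diameter tends to zero, so it converges uniformly to a constant. ∎
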